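\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nc}{N_{\mathrm{c}}}
\newcommand{\Nn}{N_{\mathrm{nc}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Optimal Number of Proximal Steps for Regularized Quadratic Optimization Problems with a Known Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of a known quadratic plus a regularizer that is accessed through its Euclidean proximal operator. Proximal dogleg methods try to speed up this task by inverting the Hessian once. We determine how much any deterministic method can gain from the Hessian, separately for each Hessian and in every dimension. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be its eigenvalues, with $\kappa=\lambda_1/\lambda_n\ge2$, and let $\tau$ be the largest $k$ such that $\lambda_k\ge k^2\lambda_{n+1-k}$. For convex regularizers and accuracy $\epsilon\le1/\kappa$, the optimal number of proximal calls is $\Theta(\tau\log(1/\epsilon))$, with absolute constants. The index $\tau$ can be polynomially smaller than both $\sqrt\kappa$ and $n$. The upper bound is attained by proximal gradient steps with one long step size and a new extrapolation rule. The lower bound allows arbitrary adaptive step sizes. For global minimization with nonconvex regularizers, the optimal number of calls is exactly a covering number of an explicit ellipsoid. It is attained by a single proximal gradient step from each of a fixed set of starting points.
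\end{abstract}

\section{Introduction}
We consider the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}Q(x):=s(x)+r(x),\qquad s(x)=\tfrac12x^TMx+b^Tx .
\end{equation}
The matrix $M\succ0$ and the vector $b$ are given. The regularizer $r:\R^n\to\R\cup\{+\infty\}$ is available through
\[
\prox_{\eta r}(z):=\arg\min_x\Big\{r(x)+\frac1{2\eta}\|x-z\|^2\Big\},\qquad \eta>0 .
\]
We write $\kappa$ for the condition number of $M$.

Regularized least squares and sparse signal recovery lead to \eqref{eq:problem}. Solving it also amounts to evaluating the scaled proximal operator (SPO) of $r$ in the metric $M$, which is the subproblem of the proximal Newton method \cite{lee}. Thus \eqref{eq:problem} asks how many Euclidean proximal steps are needed to simulate one proximal step in another metric.

\begin{table}[h]
\centering
\caption{Proximal calls needed for accuracy $\epsilon\le1/\kappa$ in \eqref{eq:problem}. The index $\tau$ satisfies $\tau\le\min\{n/2,\sqrt\kappa\}$.}
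\label{tab:methods}
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm}&\textbf{Regularizer}&\textbf{Calls}&\textbf{Optimal for each $M$}\\
\midrule
PG \cite{combettes}&convex&$O(\kappa\log(1/\epsilon))$&No\\
Accelerated PG \cite{nesterov}&convex&$O(\sqrt\kappa\log(1/\epsilon))$&No\\
Douglas--Rachford \cite{giselsson}&convex&$O(\sqrt\kappa\log(1/\epsilon))$&No\\
Cutting planes \cite{ny}&convex&$O(n\log(1/\epsilon))$&No\\
\textbf{Theorem \ref{thm:convex}}&convex&$\Theta(\tau\log(1/\epsilon))$&Up to a constant\\
\textbf{Theorem \ref{thm:nonconvex}}&nonconvex&a covering number&Exactly\\
\bottomrule
\end{tabular}
\end{table}

The proximal gradient (PG) method, its accelerated versions and Douglas--Rachford splitting have guarantees that depend on $M$ only through $\kappa$; see Table \ref{tab:methods}. Cutting-plane methods, applied to the forward-backward envelope \cite{patrinos}, pay for the dimension instead. For linear systems much more is known: conjugate gradients dispose of a few outlying eigenvalues at a small additive cost \cite{axelsson}. That argument rests on polynomial approximation and is not available for a general regularizer.

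Newton-type methods try to use more of $M$. If $M$ is a low-rank perturbation of a simple metric, the SPO reduces to low-dimensional root finding \cite{becker}. In a related setting, an accelerated method can be nested inside a low-dimensional cutting-plane method \cite{gladin}, but the two costs then multiply. PANOC \cite{stella} applies quasi-Newton directions to the forward-backward envelope. Zhou and Dai \cite{zhou} describe efficient evaluation of the SPO as an open problem and propose the proximal dogleg method PDOM, which combines one inversion of $M$ with Euclidean proximal steps of varying size. Zhao, Wang, Ding and Peng \cite{zhao} add extrapolation. For the resulting method, PDOME, they report faster convergence and better local solutions on nonconvex problems. These works do not determine how much the inverse Hessian can help.

The lower bounds known to us do not settle this either. The bounds in \cite{drori,woodworth} hide the entire objective and use a dimension that grows with the number of queries. Recent work treats a weaker proximal oracle \cite{garber}, and stationarity for specially constructed nonconvex quadratics \cite{barrier}. Here the Hessian is prescribed and fully known, and the dimension stays fixed as $\epsilon\to0$. The main contributions are as follows.
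\begin{itemize}
\item For convex $r$, we give a method in which outlying eigenvalues at both ends of the spectrum have an additive cost. It needs $O(\tau\log(\kappa/\epsilon))$ proximal calls. For the second-difference matrix, $\tau$ is of order $\sqrt n$, whereas $\sqrt\kappa$ is of order $n$.
\item We prove a matching lower bound for every Hessian with $\kappa\ge2$. It covers all deterministic methods, whatever their directions, step sizes and line searches. At high accuracy, removing outlying eigenvalues is therefore the only worst-case improvement over $\sqrt\kappa$ that the Hessian provides.
\item For nonconvex $r$, we find the exact number of proximal calls needed for global accuracy $\epsilon$. In the worst case, Newton directions, extrapolation and long steps do not save a single call over a nonadaptive multistart method.
\end{itemize}

The proofs use several earlier ideas. The upper bound combines the center-of-gravity method \cite{ny}, log-concave centroids as used for Bayes point classifiers \cite{gilad}, localization by balls \cite{bubeck}, and accuracy certificates \cite{nor}. The lower bound is a resisting oracle \cite{ny}. It uses an extension argument in the spirit of Minty \cite{minty}, and a walk that freezes nearly tight constraints, as in discrepancy theory \cite{gluskin,lovett}.

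Section \ref{sec:prelim} defines the model and collects the tools. Section \ref{sec:main} states and proves the results. Section \ref{sec:examples} evaluates them for specific Hessians, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_D^2=x^TDx$ for $D\succeq0$. Logarithms are natural unless a base is shown. The eigenvalues of $M$ are $\lambda_1\ge\dots\ge\lambda_n>0$, and $Q^\star=\min Q$. Every regularizer is proper, lower semicontinuous and bounded below by an affine function. Hence $Q$ and all proximal subproblems have minimizers.

\begin{definition}(Proximal method).
A proximal method is a deterministic algorithm that knows $M$ and $b$ and may compute with them freely. In one call it chooses $z\in\R^n$ and $\eta>0$, depending on all earlier answers, and receives some $x\in\prox_{\eta r}(z)$ together with $r(x)$. It has no other access to $r$. Its output may be any point $\hat x$.
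\end{definition}
PG, accelerated PG, Douglas--Rachford splitting, PANOC, PDOM and PDOME are all of this form.

\begin{definition}(Proximal complexity).
Let $x^0\in\R^n$ and $R,\epsilon>0$ be given. We denote by $\Nn(M,\epsilon)$ the least number of calls with which some proximal method guarantees $Q(\hat x)-Q^\star\le\epsilon R^2$ whenever $Q$ has a global minimizer $x^\star$ with $\|x^\star-x^0\|_M\le R$. We denote by $\Nc(M,\epsilon)$ the same quantity when $r$ is required to be convex.
\end{definition}

\begin{definition}(Spectral index).
For $1\le k\le n$ let $\kappa_k=\lambda_k/\lambda_{n+1-k}$, so that $\kappa=\kappa_1\ge\kappa_2\ge\cdots$. The spectral index of $M$ is
\[
\tau=\max\{k:\kappa_k\ge k^2\}.
\]
\end{definition}
If $\kappa\ge2$, then $1\le\tau\le\min\{n/2,\sqrt\kappa\}$ and
\[
\tau\le\min_{0\le k\le n/2}\big(k+\sqrt{\kappa_{k+1}}\big)\le2\tau+1 .
\]
So $\tau$ balances the number of eigenvalues removed from each end of the spectrum against the square root of the remaining condition number.

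\begin{lemma}\label{lem:grunbaum}(Gr\"unbaum's inequality \cite{lovasz}).
For a probability measure with a log-concave density, every halfspace whose boundary contains the mean has measure between $1/\ee$ and $1-1/\ee$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.\\
(i) (\v Sid\'ak \cite{sidak}). For finitely many vectors $v_i$ and numbers $t_i$,
\[
\mathbb P\big(|\ip{v_i}{Z}|\le t_i\text{ for all }i\big)\ge\prod_i\mathbb P\big(|\ip{v_i}{Z}|\le t_i\big).
\]
(ii) If $A=-A$ is a Borel set, then $\mathbb P(Z\in a+A)\ge\exp(-\frac12a^T\Sigma^{-1}a)\,\mathbb P(Z\in A)$.
\end{lemma}
Part (ii) follows by averaging the density at $a+x$ and $a-x$ and using $\cosh\ge1$.

\subsection{Normalization}\label{sec:normal}
One proximal call to $r$ simulates one call to any function obtained from $r$ by translating, rotating or rescaling the variable, multiplying by a positive constant, or adding a known affine function. We may therefore assume throughout that
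\[
x^0=0,\quad R=1,\quad M=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\quad s(x)=\tfrac12\|x\|_M^2 .
\]
For the same reason, multiplying $M$ by a positive constant changes neither complexity. Restricting $M$ to a coordinate subspace cannot increase $\Nc$, because $r$ may be taken independent of the remaining coordinates. Indicator functions of points show that $\Nc\ge1$.

\subsection{The PG Step as a Majorization and as a Cut}
Put $D=\lambda_1I-M\succeq0$. A point $x^+\in\prox_{r/\lambda_1}(y-My/\lambda_1)$ minimizes $Q+\frac12\|\cdot-y\|_D^2$. Hence, for convex and nonconvex $r$ alike,
\begin{equation}\label{eq:mm}
Q(x^+)\le Q(x)+\tfrac12\|x-y\|_D^2\qquad\text{for all }x .
\end{equation}
For steps longer than $1/\lambda_1$ this majorization fails. If $r$ is convex, such a step still locates the solution in a ball. For $\eta>0$ define
\begin{equation}\label{eq:theta}
\theta_i=\frac{\eta\lambda_i}{(1+\eta\lambda_i)^2}\le\frac14,\qquad \|h\|_*^2=\sum_i\frac{\theta_i}{\lambda_i}h_i^2 .
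\end{equation}

\begin{lemma}\label{lem:cut}
Let $r$ be convex and $x=\prox_{\eta r}(y-\eta My)$. Put
\[
g=(y-x)/\eta-My\in\partial r(x),\qquad h=(I/\eta+M)(y-x),\qquad \varphi(c)=\ip{x-c}{g+Mc}.
\]
Then $\varphi(x^\star)\ge0$, the function $\varphi+\|\cdot\|_M^2$ is affine, and
\begin{equation}\label{eq:cut}
\varphi(c)=\ip{h}{y-c}-\|y-c\|_M^2-\|h\|_*^2 .
\end{equation}
\end{lemma}
\begin{proof}
The inequality follows from $-Mx^\star\in\partial r(x^\star)$ and the monotonicity of $\partial r$. With $\delta=y-x$ we have $\varphi(c)=\ip{(y-c)-\delta}{\delta/\eta-M(y-c)}$ and $\|h\|_*^2=\|\delta\|^2/\eta$. Expanding gives the other claims.
\end{proof}

\section{Main Results}\label{sec:main}
We first state the two results. Subsections \ref{sec:alg}--\ref{sec:lower} prove the first, and Subsection \ref{sec:nonconvex} proves the second.

\begin{theorem}\label{thm:convex}
There is an absolute constant $C$ such that, for every $n$, every $M\succ0$ with $\kappa\ge2$, and every $0<\epsilon\le1/2$,
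\begin{equation}\label{eq:main}
\frac1C\max_{1\le k\le\tau}k\log\frac{\kappa_k}{k^2\epsilon}\;\le\;\Nc(M,\epsilon)\;\le\;C\sum_{k=1}^{\tau}\log\frac{\kappa_k}{\epsilon}.
\end{equation}
In particular, for $\epsilon\le1/\kappa$,
\[
\frac1C\,\tau\log\frac1\epsilon\le\Nc(M,\epsilon)\le2C\,\tau\log\frac1\epsilon .
\]
\end{theorem}

The second assertion follows from \eqref{eq:main} by taking $k=\tau$ on the left and using $\kappa_k\le1/\epsilon$ on the right. For larger $\epsilon$, the two sides of \eqref{eq:main} differ by a factor $O(1+\log\tau)$. Indeed, if $\Lambda$ is the maximum on the left, the sum on the right is at most $\Lambda(1+\log\tau)+2\tau\log\tau$, and $\tau\log2\le\Lambda$.

\begin{theorem}\label{thm:nonconvex}
For every $M\succ0$ and $\epsilon>0$, the number $\Nn(M,\epsilon)$ equals the least number of closed Euclidean balls of radius $\sqrt{2\epsilon}$ that cover the solid ellipsoid with semi-axes $\sqrt{\lambda_1/\lambda_i-1}$, $i=1,\dots,n$. In particular,
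\begin{equation}\label{eq:volume}
\Nn(M,\epsilon)\ge\prod_{i=1}^n\max\Big\{1,\frac{\lambda_1-\lambda_i}{2\epsilon\lambda_i}\Big\}^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{thm:convex} extends to nonconvex penalties for which $\tilde r=r+\frac\omega2\|\cdot\|^2$ is convex with a known $0<\omega<\lambda_n$. For $\eta<1/\omega$ we have $\prox_{\eta r}(z)=\prox_{\tilde\eta\tilde r}(z/(1-\eta\omega))$, where $\tilde\eta=\eta/(1-\eta\omega)$ ranges over $(0,\infty)$. For methods that use these step sizes, the theorem holds with $M-\omega I$ in place of $M$.
\end{remark}

\subsection{Algorithm Development}\label{sec:alg}
Let $r$ be convex and $\kappa\ge2$. Split the coordinates into the outliers and the bulk,
\[
O=\{1,\dots,\tau\}\cup\{n+1-\tau,\dots,n\},\qquad B=\{1,\dots,n\}\setminus O,
\]
and fix the step size $\eta=(\lambda_{\tau+1}\lambda_{n-\tau})^{-1/2}$. We have $1/\theta_i=\eta\lambda_i+2+1/(\eta\lambda_i)$. Moreover $\kappa_{\tau+1}<(\tau+1)^2$, and $\lambda_{n+1-k}\le1/\eta\le\lambda_k$ for $k\le\tau$. Therefore
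\begin{equation}\label{eq:thetabounds}
\theta_i\ge\frac1{5\tau}\quad(i\in B),\qquad \theta_k\theta_{n+1-k}\ge\frac1{16\kappa_k}\quad(k\le\tau).
\end{equation}
Let $\Pi$ be the projection onto $\R^O$, let $M_B$ be the bulk block of $M$, and put
\[
\mathcal E=\Big\{\zeta\in\R^O:\sum_{i\in O}\lambda_i\zeta_i^2/\theta_i\le\epsilon/2\Big\}.
\]

Algorithm \ref{alg} takes each PG step from the mean of a distribution of candidate solutions. At the start of a phase, this distribution is uniform in the outlier coordinates and Gaussian in the bulk. The Gaussian factor is omitted if $B=\emptyset$. We write $g^t,h^t,\varphi_t$ for the objects of Lemma \ref{lem:cut} at step $t$.

\begin{algorithm}[H]
\caption{Proximal gradient with centroid extrapolation}\label{alg}
\DontPrintSemicolon
\KwIn{$M$ and $\epsilon\in(0,1/2]$. Set $\Phi(c)=5-\|c\|_M^2$ and $t=0$.}
\While{$\Gamma:=\max\Phi\ge\epsilon/2$}{
$c^\circ=\arg\max\Phi$ and $\Omega=\Pi\{c:\Phi(c)\ge0\}+\mathcal E$.\;
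$\mu=\operatorname{Uniform}(\Omega)\otimes\mathcal N\big(c^\circ_B,\frac{\Gamma}{80\tau}M_B^{-1}\big)$.\;
\For{$210\tau$ steps}{
$t\leftarrow t+1$, and let $y^t$ be the mean of $\mu$.\;
$x^t=\prox_{\eta r}(y^t-\eta My^t)$. If $x^t=y^t$, stop and output $x^t$.\;
Condition $\mu$ on $\{c:\ip{h^t}{y^t-c}\ge0\}$, and set $\Phi\leftarrow\min\{\Phi,\varphi_t\}$.\;
}}
Choose a probability vector $\pi$ that minimizes $\max_c\sum_{j=1}^t\pi_j\varphi_j(c)$.\;
\KwOut{$\hat x=\sum_j\pi_jx^j$.}
\end{algorithm}

\begin{remark}
The algorithm does not use values of $r$. We count only proximal calls, and we have not optimized constants. As in the center-of-gravity method, exact means are expensive to compute; see \cite{bertsimas} for their approximation by sampling.
\end{remark}

\subsection{The Convergence Rate Analysis}
If $x^t=y^t$, then $x^t=x^\star$. We may thus assume $h^t\ne0$ in the next two lemmas. The function $\Phi+\|\cdot\|_M^2$ is concave, so
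\begin{equation}\label{eq:ball}
\Phi(c)\le\Gamma-\|c-c^\circ\|_M^2 .
\end{equation}

\begin{lemma}\label{lem:certificate}
If $\max\Phi<\epsilon/2$, then $Q(\hat x)-Q^\star\le\epsilon$.
\end{lemma}
\begin{proof}
Let $\psi=\min_j\varphi_j$ attain its maximum $\Gamma_1$ at $c_1$, and suppose that $\Gamma_1\ge\epsilon/2$. Since $\psi(x^\star)\ge0$, the analogue of \eqref{eq:ball} for $\psi$ gives $\|c_1-x^\star\|_M^2\le\Gamma_1$. The point $c=x^\star+\frac{\epsilon}{2\Gamma_1}(c_1-x^\star)$ then satisfies $\|c\|_M\le2$, and $\psi(c)\ge\epsilon/2$ by concavity. This gives $\Phi(c)\ge\epsilon/2$, a contradiction. Hence $\Gamma_1<\epsilon/2$, and the minimax theorem yields $\sum_j\pi_j\varphi_j(c)<\epsilon/2$ for all $c$.

By $g^j\in\partial r(x^j)$ and Jensen's inequality,
\[
\sum_j\pi_j\varphi_j(c)\ge r(\hat x)-r(c)+\ip{\hat x-c}{Mc}=Q(\hat x)-Q(c)-\tfrac12\|\hat x-c\|_M^2 .
\]
At $c=(\hat x+x^\star)/2$ we have $Q(c)\le\frac12Q(\hat x)+\frac12Q^\star-\frac12\|\hat x-c\|_M^2$. The right side above is then at least $\frac12(Q(\hat x)-Q^\star)$.
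\end{proof}

\begin{lemma}\label{lem:phase}
Let $\Phi',\Gamma',\Omega'$ be the values of $\Phi,\Gamma,\Omega$ after a phase of $m=210\tau$ steps. Then $\Gamma'<\Gamma/2$ or $\vol\Omega'\le\ee^{-m/5}\vol\Omega$.
\end{lemma}
\begin{proof}
Let $\mu$ be the measure at the start of the phase, and let $\mathcal H$ be the intersection of the $m$ halfspaces of the phase. Conditioning on a halfspace preserves log-concavity, so Lemma \ref{lem:grunbaum} gives $\mu(\mathcal H)\le(1-1/\ee)^m$.

Suppose that $\Gamma'\ge\Gamma/2$, and let $c'$ maximize $\Phi'$. The set $\Omega''=\frac12(\Omega'+\Pi c')$ lies in $\Omega$ and has volume $4^{-\tau}\vol\Omega'$. By concavity, each of its points has the form $\Pi c+\zeta$ with $\Phi'(c)\ge\Gamma/4$ and $\zeta\in\frac12\mathcal E$. For every step $t$ of the phase, \eqref{eq:cut} and the Cauchy--Schwarz inequality give
\[
\ip{h^t}{y^t-c}\ge\frac\Gamma4+\|h^t\|_*^2\ge\sqrt\Gamma\,\|h^t\|_*,\qquad \ip{h_O^t}{\zeta}\le\frac12\sqrt\Gamma\,\|h^t\|_* .
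\]
The fiber of $\mathcal H$ over $\Pi c+\zeta$ therefore contains $c_B+A$, where
\[
A=\big\{\xi\in\R^B:|\ip{h_B^t}{\xi}|\le\tfrac12\sqrt\Gamma\,\|h^t\|_*\text{ for all steps $t$ of the phase}\big\}.
\]
Let $\xi\sim\mathcal N(0,\frac{\Gamma}{80\tau}M_B^{-1})$. By \eqref{eq:thetabounds}, the variance of $\ip{h^t_B}{\xi}$ is at most $\Gamma\|h^t\|_*^2/16$. Lemma \ref{lem:gauss}(i) gives $\mathbb P(\xi\in A)\ge0.95^m$. By \eqref{eq:ball}, $\|c-c^\circ\|_M^2\le\Gamma$. So by Lemma \ref{lem:gauss}(ii), the fiber has Gaussian measure at least $\ee^{-40\tau}0.95^m$. Integrating over $\Omega''$, we obtain
\[
4^{-\tau}\,\frac{\vol\Omega'}{\vol\Omega}\,\ee^{-40\tau}\,0.95^m\le(1-1/\ee)^m .
\]
Since $(1-1/\ee)/0.95\le\ee^{-2/5}$ and $4^\tau\ee^{40\tau}\le\ee^{m/5}$, the claim follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:convex}]
Neither $\Gamma$ nor $\vol\Omega$ ever increases. Initially $\Gamma=5$, so at most $\log_2(20/\epsilon)$ phases halve $\Gamma$. The initial set $\Omega_0$ lies in the $M$-ball of radius $3$ in $\R^O$, and every $\Omega$ contains $\Pi x^\star+\mathcal E$. By \eqref{eq:thetabounds},
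\[
\frac{\vol\Omega_0}{\vol\mathcal E}\le\prod_{i\in O}\frac3{\sqrt{\epsilon\theta_i/2}}\le\prod_{k=1}^\tau\frac{72\sqrt{\kappa_k}}{\epsilon}.
\]
Allowing for one unfinished phase, Lemma \ref{lem:phase} bounds the number of calls by
\[
210\,\tau\log_2\frac{40}\epsilon+5\sum_{k=1}^\tau\log\frac{72\sqrt{\kappa_k}}{\epsilon}.
\]
The output is correct by Lemma \ref{lem:certificate}.
\end{proof}

\subsection{The Matching Lower Bound}\label{sec:lower}
Fix $k\le\tau$ and put $K=\sqrt{\kappa_k}\ge\max\{k,\sqrt2\}$. By Subsection \ref{sec:normal}, we may assume that $\R^n=U\oplus V$, where $U$ and $V$ are coordinate subspaces of dimension $k$, and
\[
M\preceq K^{-1}I\ \text{ on }U,\qquad M\succeq KI\ \text{ on }V .
\]

The adversary answers the $i$th query $(z_i,\eta_i)$ with a point $x_i$ and a value $f_i$. This commits it to the subgradient $g_i=(z_i-x_i)/\eta_i$. It also holds a tentative solution $c$, which it moves before each answer. The number of queries may far exceed the dimension, so the moves cannot be orthogonal to all earlier answers. Each answer will instead leave some slack for later moves.

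Relative to $c$, the $i$th answer gives a \emph{primal record} $(p_i,a_i)$ and a \emph{dual record} $(q_i,b_i)$:
\begin{equation}\label{eq:records}
\begin{aligned}
p_i&=x_i-c,& a_i&=f_i+\ip{x_i}{Mc}-s(c),\\
q_i&=g_i+Mc,\qquad& b_i&=\ip{x_i-c}{g_i}-f_i-s(c).
\end{aligned}
\end{equation}
Direct expansion gives
\begin{equation}\label{eq:consistent}
a_i+b_j-\ip{p_i}{q_j}=f_i-f_j-\ip{g_j}{x_i-x_j}.
\end{equation}
We call the answers \emph{consistent} if \eqref{eq:consistent} is nonnegative for all $i,j$. This property does not depend on $c$. Any two records $(p,a)$ and $(q,b)$ with $a+b=\ip pq$ arise from a unique triple $(x,g,f)$. When $c$ moves to $c+d$, the records become
\begin{equation}\label{eq:move}
p'=p-d,\quad a'=a+\ip p{Md}-s(d),\qquad q'=q+Md,\quad b'=b-\ip qd-s(d).
\end{equation}

\begin{lemma}\label{lem:realize}
Suppose that the answers are consistent and all $a_i,b_i\ge0$. Then some finite convex function $r$ produces these answers, has $x^\star=c$, and satisfies $Q(x_i)-Q^\star\ge a_i$ for all $i$.
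\end{lemma}
\begin{proof}
Take
\[
r(x)=\max\Big\{s(c)-\ip{Mc}{x},\ \max_j\big(f_j+\ip{g_j}{x-x_j}\big)\Big\}.
\]
Consistency and $a_i\ge0$ give $r(x_i)=f_i$ and $g_i\in\partial r(x_i)$. Thus $x_i=\prox_{\eta_ir}(z_i)$. Since all $b_j\ge0$, the first affine function is active at $c$. Hence $x^\star=c$ and $Q^\star=0$. Finally, $Q(x_i)=a_i+s(p_i)\ge a_i$.
\end{proof}

To measure the slack, let $\alpha=10^{-3}$ and define two inner-product norms and two convex functions:
\begin{align*}
\|p\|_{\mathrm p}^2&=\|p_U\|^2/k+\|p_V\|^2,& A_\rho(p)&=\alpha\rho\big(\rho^2+\|p\|_{\mathrm p}^2\big)^{1/2},\\
\|q\|_{\mathrm d}^2&=\|q_U\|^2+\|q_V\|^2/k,& B_\rho(q)&=\alpha\rho\big(\rho^2+\|q\|_{\mathrm d}^2\big)^{1/2}.
\end{align*}
All records will have $a,b>0$. The \emph{load} of a record at scale $\rho>0$ is $A_\rho(p)/a$ or $B_\rho(q)/b$, respectively. Multiplying $\rho$ by $\beta<1$ multiplies each load by at most $\beta$.

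The next lemma supplies the directions in which $c$ moves. Its proof is a standard Gaussian argument from discrepancy theory \cite{gluskin}.

\begin{lemma}\label{lem:flat}
In $\R^k$, let there be given (a) at most $k/4$ vectors, (b) finitely many vectors $v_i$ with $\sum_i\|v_i\|^2\le k^2/200$, and (c) two vectors $y_1,y_2$. Then there is a unit vector $e$, orthogonal to the vectors in (a), such that $|\ip{v_i}e|\le1$ for all $i$ and $|\ip{y_j}e|\le8\|y_j\|/k$ for $j=1,2$.
\end{lemma}
\begin{proof}
Take the orthogonal complement of the vectors in (a), and also of $y_1,y_2$ if $k\ge8$. Its dimension $m$ is at least $k/2$, and all its unit vectors satisfy the conditions for (a) and (c). Let $Z$ be standard Gaussian in this subspace and let $t^2=m/\ee^3$.

A standard normal variable $\xi$ satisfies $\mathbb P(|\xi|\le1/x)\ge\ee^{-2x^2}$ for $x>0$. For $x^2\le1/2$ this follows from Chebyshev's inequality. For $x^2>1/2$, concavity of $y\mapsto\mathbb P(|\xi|\le y)$ gives the stronger bound $1/(2x)$. By Lemma \ref{lem:gauss}(i),
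\[
\mathbb P\big(|\ip{v_i}Z|\le t\text{ for all }i\big)\ge\exp\Big(-\frac2{t^2}\sum_i\|v_i\|^2\Big)>\ee^{-m}.
\]
The Chernoff bound gives $\mathbb P(\|Z\|\le t)\le(\ee t^2/m)^{m/2}=\ee^{-m}$. So some $Z$ satisfies all the inequalities and has $\|Z\|>t$. Take $e=Z/\|Z\|$.
\end{proof}

For unit vectors $e_U\in U$ and $e_V\in V$, define the move $d$ and the test vector $w$ by
\[
d=\rho\,(e_U+M^{-1}e_V),\qquad w=e_U-e_V .
\]
Since $Md=\rho(Me_U+e_V)$ and $K\ge\max\{k,\sqrt2\}$,
\begin{equation}\label{eq:d}
s(d)\le\frac{\rho^2}K,\qquad \|d\|_{\mathrm p}^2,\ \|Md\|_{\mathrm d}^2\le\frac{2\rho^2}k,\qquad \ip wd,\ -\ip w{Md}\ge\Big(1-\frac1K\Big)\rho\ge0.29\rho .
\end{equation}
Below, $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:step}
Suppose that all loads at scale $\rho$ are at most $\ee^{-C_0/k}$, and that the sum $\Psi$ of their squares is at most $2k/C_0$. Then there are unit vectors $e_U,e_V$ such that the following hold for the move \eqref{eq:move}, and also hold with $(-e_U,-e_V)$ in place of $(e_U,e_V)$.\\
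(i) Every primal and every dual record satisfies, respectively,
\[
\rho|\ip wp|\le3\big(a'-A_\rho(p')\big),\qquad \rho|\ip wq|\le3\big(b'-B_\rho(q')\big).
\]
In particular, all loads at scale $\rho$ are at most $1$ after the move.\\
(ii) The squares of these loads sum to at most $\ee^{C_0/k}\Psi$.\\
(iii) $|\ip c{Md}|\le16\rho\|c\|_M/(k\sqrt K)$.
\end{lemma}
\begin{proof}
To each record attach three linear forms in $(e_U,e_V)$. For primal and dual records, respectively, they are
\begin{align*}
u&=\frac{\ip p{Md}}a,& v&=-\frac{2\ip pd_{\mathrm p}}{\rho^2+\|p\|_{\mathrm p}^2},& \nu&=\frac{\rho\ip wp}a,\\
u&=-\frac{\ip qd}b,& v&=\frac{2\ip q{Md}_{\mathrm d}}{\rho^2+\|q\|_{\mathrm d}^2},& \nu&=\frac{\rho\ip wq}b.
\end{align*}
Each is the sum of a form in $e_U$ and a form in $e_V$, which we call its halves. If a primal record has load $\ell$, then
\[
\rho\|p\|_{\mathrm p}/a\le\ell/\alpha,\qquad \|p\|\le\sqrt k\,\|p\|_{\mathrm p},\qquad 2\rho\|p\|_{\mathrm p}\le\rho^2+\|p\|_{\mathrm p}^2 .
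\]
The same holds for dual records with $\|\cdot\|_{\mathrm d}$. Using $K\ge k$, we find that each half of $u$, $v$ and $\nu$ has norm at most $\ell/\alpha$, $1/\sqrt k$ and $\sqrt k\,\ell/\alpha$, respectively.

Call a record heavy if $\ell>1/6$. Apply Lemma \ref{lem:flat} once in $U$ and once in $V$, to the halves of the following forms.
\begin{itemize}
\item[(a)] The forms $u,v,\nu$ of all heavy records. There are at most $108\Psi\le k/4$ of them.
\item[(b)] The forms $20\sqrt k\,u$ and $2\nu$ of all records. In each of $U$ and $V$, the squared norms sum to at most $404k\Psi/\alpha^2\le k^2/200$.
\item[(c)] The forms $\sum\ell^2(v-2u)$, summed over all records, and $\ip c{Md}$. Their halves have norms at most $3\Psi/\alpha$ and $\rho\|c\|_M/\sqrt K$, respectively.
\end{itemize}
We obtain (iii), the equalities $u=v=\nu=0$ for heavy records, and
\begin{equation}\label{eq:forms}
|u|\le\frac1{10\sqrt k},\qquad |v|\le\frac2{\sqrt k},\qquad |\nu|\le1,\qquad \Big|\sum\ell^2(v-2u)\Big|\le\frac{48\Psi}{\alpha k}.
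\end{equation}
None of these is affected by the change of sign.

Consider a primal record; the computation for a dual record is the same. Put $\chi=s(d)/a$. Since $a\ge\alpha\rho^2/\ell$ and $\ell\le\min\{1,\sqrt{2k/C_0}\}$,
\[
0\le\chi\le\frac{\ell}{\alpha k}\le\min\Big\{\frac1{\alpha k},\frac1{10}\Big\}.
\]
Thus $a'/a=1+u-\chi\ge4/5$. By \eqref{eq:d} and \eqref{eq:forms}, the new load $\ell'$ satisfies
\begin{equation}\label{eq:load}
\frac{\ell'^2}{\ell^2}\le\frac{1+v+2/k}{(1+u-\chi)^2}\le1+v-2u+\frac{C_1}k,
\end{equation}
where $C_1$ depends only on $\alpha$. The second inequality uses $(1+x)^{-2}\le1-2x+5x^2$ for $|x|\le1/5$. Summing \eqref{eq:load} with weights $\ell^2$ proves (ii), provided $C_0\ge C_1+48/\alpha$.

For a heavy record, \eqref{eq:load} gives $\ell'^2\le\ee^{-2C_0/k}(1+C_1/k)\le1$, and $\ip wp=0$. So (i) holds. For any other record, the first inequality in \eqref{eq:load} gives $\ell'^2\le8\ell^2\le1/4$. Then $\rho|\ip wp|\le a\le\frac54a'\le\frac52(a'-A_\rho(p'))$, and (i) holds again.
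\end{proof}

The key step is that, after this move, a query with any step size has an answer that leaves the required slack.

\begin{lemma}\label{lem:answer}
Assume that the answers so far are consistent and that the hypotheses of Lemma \ref{lem:step} hold. Given a query $(z,\eta)$, choose the sign in that lemma so that $\ip w{z-c+\eta Mc}\le0$, and move to $c'=c+d$. Then the query has an answer that preserves consistency and whose two records, relative to $c'$, have loads at most $1$ at scale $\rho$.
\end{lemma}
\begin{proof}
Put $z'=z-c'+\eta Mc'$. Using the old records after the move, indexed by $i,j\ge1$, define
\[
F(p)=\max\Big\{A_\rho(p),\max_j\big(\ip p{q_j'}-b_j'\big)\Big\},\qquad
G(q)=\max\Big\{B_\rho(q),\max_i\big(\ip{p_i'}q-a_i'\big)\Big\}.
\]
It suffices to find $p,q$ with
\begin{equation}\label{eq:goal}
p+\eta q=z',\qquad F(p)+G(q)-\ip pq\le0 .
\end{equation}
Indeed, take $a=F(p)$ and $b=\ip pq-a\ge G(q)$. These records have loads at most $1$ and are consistent with the old ones. The corresponding triple satisfies $x+\eta g=z$.

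On the affine space $p+\eta q=z'$, the function in \eqref{eq:goal} is strongly convex. Let $(p,q)$ be its minimizer. Write $\ip{\cdot}{q_0'}-b_0'$ for the tangent plane of $A_\rho$ at $p$, and $\ip{p_0'}{\cdot}-a_0'$ for the tangent plane of $B_\rho$ at $q$. Both $A_\rho$ and $B_\rho$ are $\alpha\rho$-Lipschitz and equal $\alpha\rho^2$ at the origin. Hence
\begin{equation}\label{eq:virtual}
\|p_0'\|,\|q_0'\|\le\alpha\rho,\qquad \ip{p_0'}{q_0'}-a_0'-b_0'\le3\alpha\rho^2 .
\end{equation}
The optimality condition provides convex combinations of active affine functions,
\[
(\bar p,\bar a)=\sum_{i\ge0}\pi_i(p_i',a_i'),\qquad (\bar q,\bar b)=\sum_{j\ge0}\gamma_j(q_j',b_j'),
\]
such that $F(p)=\ip p{\bar q}-\bar b$, $G(q)=\ip{\bar p}q-\bar a$ and $\bar p-p=\eta(\bar q-q)$. Put $\Delta=\bar p+\eta\bar q-z'=2(\bar p-p)$. Then
\begin{equation}\label{eq:value}
F(p)+G(q)-\ip pq=E-\frac{\|\Delta\|^2}{4\eta},\qquad E:=\ip{\bar p}{\bar q}-\bar a-\bar b .
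\end{equation}

For $i,j\ge1$ let $\sigma_i=a_i'-A_\rho(p_i')\ge0$ and $\tilde\sigma_j=b_j'-B_\rho(q_j')\ge0$. Expand $E=\sum_{i,j\ge0}\pi_i\gamma_j(\ip{p_i'}{q_j'}-a_i'-b_j')$. The terms with $i,j\ge1$ are nonpositive by consistency. The tangent planes lie below $A_\rho$ and $B_\rho$, so \eqref{eq:virtual} gives
\begin{equation}\label{eq:E}
E\le3\alpha\rho^2\pi_0\gamma_0-\gamma_0\sum_{i\ge1}\pi_i\sigma_i-\pi_0\sum_{j\ge1}\gamma_j\tilde\sigma_j .
\end{equation}
If $E\le0$, then \eqref{eq:goal} holds. Otherwise $\pi_0\gamma_0>0$, and the two sums in \eqref{eq:E} are at most $3\alpha\rho^2\pi_0$ and $3\alpha\rho^2\gamma_0$, respectively. By Lemma \ref{lem:step}(i), the records before the move then satisfy
\[
\sum_{i\ge1}\pi_i|\ip w{p_i}|\le9\alpha\rho\pi_0,\qquad \sum_{j\ge1}\gamma_j|\ip w{q_j}|\le9\alpha\rho\gamma_0 .
\]
By \eqref{eq:move},
\[
\Delta=\pi_0(d+p_0')+\sum_{i\ge1}\pi_ip_i+\eta\Big(\gamma_0(q_0'-Md)+\sum_{j\ge1}\gamma_jq_j\Big)-(z-c+\eta Mc).
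\]
Take the inner product with $w$, which has norm $\sqrt2$. From \eqref{eq:d}, \eqref{eq:virtual} and the choice of sign,
\[
\ip w\Delta\ge(0.29-\sqrt2\alpha-9\alpha)\,\rho\,(\pi_0+\eta\gamma_0)\ge\frac\rho4(\pi_0+\eta\gamma_0).
\]
Consequently, for every value of $\eta$,
\[
\frac{\|\Delta\|^2}{4\eta}\ge\frac{\rho^2(\pi_0+\eta\gamma_0)^2}{128\eta}\ge\frac{\rho^2\pi_0\gamma_0}{32}\ge3\alpha\rho^2\pi_0\gamma_0\ge E .
\]
Together with \eqref{eq:value}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:convex}]
Put $\beta=C_0/k$ and $\rho_t=(K/(\alpha k))^{1/2}\ee^{-\beta t}$. The adversary starts with $c=0$ and no records. It answers query $t\ge1$ by Lemma \ref{lem:answer} with $\rho=\rho_t$.

We check the hypotheses by induction. They are vacuous for $t=1$. After round $t$, the answers are consistent and all loads at scale $\rho_t$ are at most $1$. At scale $\rho_{t+1}$ the loads are therefore at most $\ee^{-\beta}$. By Lemma \ref{lem:step}(ii), their squares sum to at most
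\[
\ee^{-2\beta}\Big(\ee^{\beta}\,\frac2\beta+2\Big)\le\frac2\beta\,\ee^{-\beta}(1+\beta)\le\frac2\beta=\frac{2k}{C_0}.
\]
So the construction continues indefinitely.

As long as $\|c\|_M\le1$, Lemma \ref{lem:step}(iii) and \eqref{eq:d} show that round $t$ increases $\|c\|_M^2$ by at most $32\rho_t/(k\sqrt K)+2\rho_t^2/K$. These increments sum to at most $32/(\sqrt\alpha\,C_0)+1/(\alpha C_0)\le1$. Thus $\|c\|_M\le1$ at all times. By Lemma \ref{lem:realize}, the first $T$ answers come from an admissible convex instance with
\begin{equation}\label{eq:gap}
Q(x_i)-Q^\star\ge\alpha\rho_T^2=\frac Kk\,\ee^{-2C_0T/k}\qquad(i\le T).
\end{equation}

Suppose that a method reaches accuracy $\epsilon$ with at most $N$ calls. Append a PG step of size $1/\lambda_1$ from its output $\hat x$. By \eqref{eq:mm}, the answer to this call has objective value at most $Q(\hat x)$. Then \eqref{eq:gap} and $N\ge1$ give
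\[
2N\ge N+1\ge\frac k{2C_0}\log\frac K{k\epsilon}\ge\frac k{4C_0}\log\frac{\kappa_k}{k^2\epsilon}.
\]
Since $k\le\tau$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Nonconvex Regularizers}\label{sec:nonconvex}
\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
Let $\mathcal B=\{x:\|x\|_M\le1\}$. The ellipsoid in the statement is $D^{1/2}\mathcal B$. Centers of covering balls can be projected onto the range of $D^{1/2}$. So the covering number is the least $J$ for which there are $y_1,\dots,y_J$ with
\[
\min_j\tfrac12\|x-y_j\|_D^2\le\epsilon\qquad\text{for all }x\in\mathcal B .
\]
Take one PG step of size $1/\lambda_1$ from each $y_j$ and output the best answer. By \eqref{eq:mm} with $x=x^\star$, the error is at most $\epsilon$. Hence $\Nn\le J$.

For the converse, put $H=\frac12(1+\sqrt\kappa)^2$ and $r_0=\max\{H-s,0\}$. Then $s+r_0=\max\{H,s\}$. For a query $(z,\eta)$ let $F=r_0+\|\cdot-z\|^2/(2\eta)$. We claim that there is a point $y$ such that
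\begin{equation}\label{eq:blind}
F(x)\ge\min F+\tfrac12\|x-y\|_D^2\qquad\text{for all }x\in\mathcal B .
\end{equation}
On $\{s\le H\}$, the function $F$ is quadratic with Hessian $I/\eta-M$. Put $\delta=\max\{\lambda_1-1/\eta,0\}$, and let $y$ minimize $F+\frac\delta2\|\cdot\|^2$ over $\mathcal B$. The Hessian of this function is at least $D$, and $\|x\|^2\le1/\lambda_n$ on $\mathcal B$. Therefore
\[
F(x)\ge F(y)-\frac\delta{2\lambda_n}+\tfrac12\|x-y\|_D^2\qquad(x\in\mathcal B).
\]
If $\delta=0$, this gives \eqref{eq:blind}. If $\delta>0$, move from $y$ by $\pm\lambda_n^{-1/2}$ along the first coordinate. Both points lie in $\{s\le H\}$, and the average of $F$ over them is $F(y)-\delta/(2\lambda_n)$. This is at least $\min F$, so \eqref{eq:blind} holds in this case too.

Now run a method with fewer than $J$ calls on $r_0$. Let $y_j$ be the points that \eqref{eq:blind} assigns to its queries, and let $\hat x$ be its output. The set of $x\in\mathcal B$ with $\frac12\|x-y_j\|_D^2>\epsilon$ for all $j$ is nonempty and relatively open. Choose $x^\star\ne\hat x$ in it, and choose $\epsilon'>\epsilon$ with $\epsilon'<\frac12\|x^\star-y_j\|_D^2$ for all $j$.

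Define $r$ by lowering $r_0$ by $\epsilon'$ at the single point $x^\star$. This function is lower semicontinuous and bounded below. By \eqref{eq:blind}, every query of the run has the same proximal set, with the same values, for $r$ as for $r_0$. The method may thus receive the same answers and output $\hat x$. But $Q(\hat x)\ge H$, while $Q^\star=Q(x^\star)=H-\epsilon'$. Hence $\Nn\ge J$.

Finally, \eqref{eq:volume} follows by projecting onto the axes longer than $\sqrt{2\epsilon}$ and comparing volumes.
\end{proof}

\section{Examples}\label{sec:examples}
We now evaluate the theorems for specific Hessians. The lower bounds are worst cases over $r$. They do not exclude better behavior on a particular penalty, or for a method that uses a formula for $r$.

\subsection{Sparse Recovery with a Subsampled Transform}
In the first experiment of \cite{zhao}, the matrix $A$ consists of $n/2$ rows of an orthogonal cosine transform, and the regularized Hessian is $M=A^TA+\iota I$ with a small $\iota\in(0,1]$. Its eigenvalues are $1+\iota$ and $\iota$, each with multiplicity $n/2$. Therefore
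\[
\tau=\min\Big\{\frac n2,\ \big\lfloor\sqrt{1+1/\iota}\big\rfloor\Big\},\qquad \Nn(M,\epsilon)\ge(2\epsilon\iota)^{-n/4}.
\]
Conjugate gradients solve a linear system with this matrix in two steps. Nevertheless, its index is the largest possible for its dimension and condition number. Clustering of eigenvalues, unlike the removal of outliers, gives no benefit for a general convex regularizer.

\subsection{Hessians with Spread or Outlying Eigenvalues}
The second-difference matrix has eigenvalues $4\sin^2(j\pi/(2n+2))$, $j=1,\dots,n$. Here $\kappa_k$ is of order $(n/k)^2$ for $k\le n/2$, so for $\epsilon\le1/\kappa$,
\[
\Nc(M,\epsilon)=\Theta\big(\sqrt n\log(1/\epsilon)\big).
\]
The earlier bounds in Table \ref{tab:methods} are at best $O(n\log(1/\epsilon))$. A nested scheme with the product cost $k\sqrt{\kappa_{k+1}}$ would not improve on them.

If $\lambda_i=i^{-a}$ for a fixed $a>0$, then $\tau$ is of order $n^{a/(a+2)}=\kappa^{1/(a+2)}$ as $n\to\infty$. For every Hessian, the inequalities $\tau\lambda_\tau\le\tr M$ and $\tau/\lambda_{n+1-\tau}\le\tr M^{-1}$ give
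\[
\tau\le\min\Big\{(\tr M/\lambda_n)^{1/3},\ (\tr M\cdot\tr M^{-1})^{1/4}\Big\}.
\]

Finally, let $M=I+vv^T$ with $\|v\|=1$ and $n\ge2$. Then $\tau=1$, so convex regularizers need $\Theta(\log(1/\epsilon))$ calls. Nonconvex regularizers need at least $(2\epsilon)^{-(n-1)/2}$ calls, although one call suffices when $M=I$.

\section{Conclusion}\label{sec:conclusion}
We have determined what a known Hessian is worth to a deterministic method built from Euclidean proximal steps. For convex regularizers, the optimal number of calls per digit of accuracy is the spectral index $\tau$, up to absolute constants. For global minimization with nonconvex regularizers, the optimal number of calls is a covering number, and one-step multistart attains it.

Three questions remain open. The convex bounds can differ by a factor $O(1+\log\tau)$ when $\epsilon>1/\kappa$. The lower bounds are proved only for deterministic methods. It would also be useful to attain the rate of Algorithm \ref{alg} with updates as cheap as those of a quasi-Newton method.

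\end{document}
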